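# Threshold Functions of Nearly Orthogonal Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Roychowdhury, Siu, Orlitsky, and Kailath showed that every Boolean function $f$ of $n$ variables, $n$ even, is a threshold function of $2n$ functions that are almost uncorrelated with $f$. They also showed that this cannot happen with polynomially many input functions, say $S$, whose mutual correlations are at most $\epsilon/S$ for a fixed $\epsilon<1$. We strengthen both statements until they meet. We obtain: (1) a representation of every $f$ by $S=O(n/\log n)$ input functions, the optimal order, of which one has correlation $2^{1-n}$ with $f$ and the others are orthogonal to $f$, while all mutual correlations have magnitude at most $1/(S-3)+O(S^{-3})$; (2) a converse showing that the constant 3 cannot be reduced; (3) matching bounds on the trade-off between the two kinds of correlation below this critical value.

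## 1 Introduction

### 1.1 Background

The correlation technique bounds the fan-in of a threshold gate by showing that each available input is only weakly correlated with the desired output. It is valid when the weights are small integers, as shown by Hajnal et al. [8]. For unrestricted weights it is valid when the inputs are parities, as shown by Bruck [4].

Roychowdhury, Siu, Orlitsky, and Kailath [12] examined how much orthogonality the technique needs. Let a gate have $S$ input functions, let $\hat C$ be the largest magnitude of their correlations with the output, and let $\hat v$ be the largest magnitude of their correlations with one another. Theorem 3 of [12] states that $S=\Omega(1/\hat C)$ if $\hat v<\epsilon/S$ for a fixed $\epsilon<1$. Theorem 6 of [12] states that, without a condition on $\hat v$, any function of an even number $n$ of variables can be computed with $S=2n$ and $\hat C=2^{1-n}$. The inputs in that construction are very far from orthogonal: some pairs agree on all but an exponentially small fraction of the points.

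Related examples come from gates that need large weights. Håstad [9] and Alon and Vũ [2] constructed gates requiring integer weights $S^{(1/2-o(1))S}$. Together with the converse of the correlation lemma (see [7]), this gives distributions under which $\hat C=S^{-\Omega(S)}$. Buchin et al. [5] used the same matrices to obtain very long minimal sequences of $\pm1$ vectors with a small sum. The order $n/\log n$ is therefore to be expected when $\hat v$ is unrestricted. Sherstov [13] constructed a gate whose output, under a suitable distribution, has correlation $2^{-\Omega(S)}$ with every product of up to $\Omega(S)$ inputs. None of these statements bounds the mutual correlations of the inputs. Forster's method [6] handles unrestricted weights, but it uses the rank of the input functions rather than their correlations.

To our knowledge, the range between $\hat v=\epsilon/S$ and the counterexample of [12] had not been resolved. In this paper we show that the technique breaks down at $\hat v=1/(S-3)$, within a window of width $O(S^{-3})$.

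### 1.2 Framework

Boolean functions of $n$ variables are regarded as $\pm1$ vectors of length $2^n$, with *correlation* $C_{fg}=f^Tg/2^n$. We call $f$ a *threshold function* of $f_1,\ldots,f_S$ if some combination $\sum w_if_i$ has no zero entry and agrees in sign with $f$. Put
$$\hat C=\max_i|C_{ff_i}|,\qquad \hat v=\max_{i\ne j}|C_{f_if_j}|.$$

Let $X$ be the $2^n\times S$ matrix whose $i$th column is the entrywise product of $f$ and $f_i$, and let $x$ be a uniformly random row of $X$, written as a column. Then
$$\mathbb E\,x_i=C_{ff_i},\qquad \mathbb E\,x_ix_j=C_{f_if_j},$$
and the weight vector $w$ computes $f$ exactly when $w^Tx>0$ for every row. For any given $f$, every $\pm1$ matrix $X$ of this size arises from some choice of input functions.

Correlations are multiples of $2^{1-n}$, and $\mathbb E\,w^Tx>0$. Hence a threshold function always has $\hat C\ge2^{1-n}$.

We write $\mathbf 1$ for the all-1 vector, $\mathbf 1_U$ for the indicator of a set $U$, $J$ for the all-1 matrix, and $e_i$ for a unit vector. The symbol $\log$ denotes the binary logarithm. All implied constants are absolute.

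### 1.3 Results

Section 2 records two elementary bounds. The first, $S\ge(1+\hat v)/(\hat C+\hat v)$, contains Theorem 3 of [12]. The second shows that $\hat C=2^{1-n}$ requires $S\ge(2-o(1))n/\log n$.

The first bound says nothing about $\hat C$ once $\hat v\ge1/(S-1)$, where the input functions can become linearly dependent. In Section 3 we show that the technique nevertheless remains valid somewhat further. For fixed $\delta>0$,
$$\hat v\le\frac1{S-3+\delta}\quad\text{implies}\quad\hat C=\Omega_\delta(1/S^2).$$

Section 4 contains the main result, Theorem 3. Every $f$ is a threshold function of $S=O(n/\log n)$ functions with
$$C_{ff_1}=2^{1-n},\qquad C_{ff_2}=\cdots=C_{ff_S}=0,\qquad\hat v\le\frac1{S-3}+O(S^{-3}).$$
This improves Theorem 6 of [12] in both the number of inputs and their mutual correlations. The value of $\hat C$, the order of $S$, and the constant 3 are all best possible. Section 4.1 deduces the trade-off between $\hat C$ and $\hat v$.

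## 2 Elementary Bounds

The arguments in this section are standard. We include them because the construction will match them.

**Theorem 1** If $f$ is a threshold function of $f_1,\ldots,f_S$, then
$$S\ge\frac{1+\hat v}{\hat C+\hat v}.$$
In particular, $\hat C\ge1/S-\hat v$.

**Proof:** Let $Z=w^Tx$. Since $0<Z\le\|w\|_1$, we have $\mathbb EZ^2\le\|w\|_1\mathbb EZ\le\hat C\|w\|_1^2$. Expanding the square gives
$$\mathbb EZ^2\ge(1+\hat v)\|w\|_2^2-\hat v\|w\|_1^2\ge\Big(\frac{1+\hat v}S-\hat v\Big)\|w\|_1^2.\qquad\Box$$

The next bound combines the classical estimate on weights [11] with the argument of [8].

**Proposition 1** If $f$ is a threshold function of $f_1,\ldots,f_S$, then $\hat C\ge S^{-1-S/2}$. Hence $\hat C=2^{1-n}$ implies $S\ge(2-o(1))n/\log n$.

**Proof:** Retain a maximal linearly independent set of columns of $X$. The polyhedron $\{w:Xw\ge\mathbf 1\}$ is then nonempty and contains no line, so it has a vertex $w$. By Cramer's rule and Hadamard's inequality, $|w_i|\le S^{S/2}$. Thus $1\le\mathbb E\,w^Tx\le\hat CS^{1+S/2}$. □

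## 3 Beyond Linear Independence

We first show that when $\hat C$ is small, nearly orthogonal inputs cannot satisfy a linear relation on almost all points.

**Lemma 1** Let $f$ be a threshold function of $f_1,\ldots,f_S$, let $a\in\mathbb R^S$ be nonzero, and let $p=\Pr[a^Tx\ne0]$. Then
$$S(\hat C+3p)\ge2-\sqrt2\,S\hat v.$$

**Proof:** We may assume $p<1$. Let $u$ be the component of $w$ orthogonal to $a$. Whenever $a^Tx=0$ we have $u^Tx=w^Tx>0$, so $u\neq0$. Scale $a$ and $u$ to unit length. Then $|a^Tx|$ and $|u^Tx|$ are at most $\sqrt S$, and so $\mathbb E(a^Tx)^2\le pS$.

The quantity $(u^Tx)^2-\sqrt S\,u^Tx$ is at most 0 when $a^Tx=0$, and at most $2S$ otherwise. Since $\mathbb E\,u^Tx\le\sqrt S\hat C$, we get $\mathbb E(u^Tx)^2\le S\hat C+2pS$.

Let $G=\mathbb E\,xx^T$. As in the usual rank bound for perturbed identity matrices [1], we apply the Cauchy–Schwarz inequality for the Frobenius norm:
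$$2-a^TGa-u^TGu=\operatorname{tr}\big((I-G)(aa^T+uu^T)\big)\le\sqrt2\,S\hat v.$$
Combining the three estimates proves the lemma. □

**Theorem 2 [Critical Bound]** Let $0<\delta\le1$ and $S\ge100/\delta$. If $f$ is a threshold function of $f_1,\ldots,f_S$ and $\hat v\le1/(S-3+\delta)$, then
$$\hat C\ge\frac{\delta}{12S^2}.$$

**Proof:** Suppose not. By negating inputs and scaling, assume $w\ge0$ and $\max_iw_i=1$. Put
$$d=\mathbf 1-w,\qquad D=\sum_id_i,\qquad\sigma=\sum_ix_i,\qquad Z=w^Tx=\sigma-d^Tx.$$
Then $Z>0$ and $\mathbb EZ\le S\hat C<\delta/(12S)$. Also $\hat v\le1.04/S$.

Choose $i$ with $w_i=1$. Then $\mathbb EZ\ge\mathbb E\,x_iZ\ge1-\hat v(S-1-D)$. Hence $S-1-D\ge(S-3+\delta)(1-\delta/(12S))$, which gives
$$D\le2-\tfrac{11}{12}\delta.$$
We claim that there is an $a\ne0$ such that $Z\ge\delta/2$ whenever $a^Tx\ne0$.

If $S$ is even, take $a=\mathbf 1$. When $\sigma\ne0$ we have $|\sigma|\ge2$, so $Z=|Z|\ge2-D\ge\delta/2$.

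If $S$ is odd, then $|\sigma|\ge1$, so $|d^Tx|\ge1-Z$. Renumber so that $d_1$ is the largest entry of $d$. Then
$$1-\frac1{6S}\le(1-\mathbb EZ)^2\le\mathbb E(d^Tx)^2\le d_1D+\hat vD^2\le2d_1+\frac{4.16}S.$$
Thus $2d_1\ge1-5/S\ge1-\delta/20$. Take $a=\mathbf 1-e_1$. When $a^Tx\ne0$, either $|\sigma|\ge3$ or $\sigma=-x_1$. In the first case $Z\ge1$. In the second,
$$Z\ge(1+d_1)-(D-d_1)\ge\tfrac{11}{12}\delta-\tfrac1{20}\delta\ge\delta/2.$$
This proves the claim.

Markov's inequality now gives $p=\Pr[a^Tx\ne0]<1/(6S)$. So $S(\hat C+3p)<0.51$, whereas $2-\sqrt2\,S\hat v>0.52$. This contradicts Lemma 1. □

Geometrically, near orthogonality confines $w$ to an $L_1$ ball of radius less than 2 about $\mathbf 1$. For even $S$, such a hyperplane is not tilted enough to reach a second layer $\sigma=\text{const}$ of the cube. The construction below uses a hyperplane that just reaches the layers $\sigma=\pm2$.

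## 4 The Limit of the Correlation Technique

We need two lemmas. The first is a probabilistic form of the familiar decomposition of a diagonally dominant matrix [3]. Call a vector *short* if its entries lie in $\{0,\pm1\}$ and at most two of them are nonzero.

**Lemma 2** Let $M$ be a symmetric matrix and $\mu$ a vector such that $\operatorname{tr}M\le1/2$ and
$$M_{ii}-\sum_{j\ne i}|M_{ij}|\ge|\mu_i|\quad\text{for all }i.$$
Then there is a random short vector $\zeta$ with $\mathbb E\zeta=\mu$, $\mathbb E\zeta\zeta^T=M$, and $\Pr[\zeta=0]\ge1/2$.

**Proof:** Let $\lambda_i$ be the left side of the displayed inequality. For $i<j$ with $M_{ij}\neq0$, give probability $|M_{ij}|/2$ to each of $\pm(e_i+\operatorname{sgn}(M_{ij})e_j)$. Give probability $(\lambda_i\pm\mu_i)/2$ to $\pm e_i$. These probabilities total at most $\operatorname{tr}M$, and we give the remainder to 0. The first and second moments are as stated. □

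The second lemma supplies nearly orthogonal equations with bounded coefficients that force very large numbers. The use of Hadamard matrices to force large weights goes back to [9, 2], and Hadamard blocks serve a similar purpose in [14]. Here we also need the bounds on the inverse in part 3.

Let $t=32$, let $h$ be a power of 2, and put $B=t^2h$. Let $H$ be the Sylvester–Hadamard matrix of order $h$, so that $H=H^T$, $H^2=hI$, and $H\mathbf 1=he_1$. Let $P$ be the $h\times h$ matrix with $P_{i,i+1}=1$ and zeros elsewhere. With $b=(1,B,\ldots,B^{h-1})^T$, define
$$A=\begin{pmatrix}tH&-I\\-P&tH\end{pmatrix},\qquad\omega=\begin{pmatrix}b\\tHb\end{pmatrix},\qquad\varepsilon=\omega/B^h.$$

**Lemma 3**

1. $A\varepsilon=e_{2h}$ and $\|\varepsilon\|_\infty\le2t/B$.
2. If $z$ is an integer vector and $B^h$ divides $\omega^Tz$, then $z=A^T\Xi$ for an integer vector $\Xi$.
3. $A$ is invertible. Put $Q=(AA^T)^{-1}$, $L=(A^T)^{-1}$, and $m=Le_1$. Then $LL^T=Q$, every row of $BQ-I$ has $L_1$ norm at most $1/9$, and
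$$\|m\|_\infty\le\frac{64}B,\qquad\|m\|_1\le\frac1{16},\qquad\|L\mathbf 1\|_1\le1,\qquad\|L\varepsilon\|_1\le\frac2B.$$
Moreover, $\|Lz\|_1\le\|z\|_1$ for all $z$.

**Proof:** Part 1 follows from $t^2H^2b-Pb=Bb-Pb=B^he_h$ and $\|b\|_1\le2B^{h-1}$.

For part 2, work modulo the lattice generated by the rows of $A$. The first $h$ rows give $e_{h+i}\equiv t\sum_jH_{ij}e_j$. Substituting in the last $h$ rows gives $e_{i+1}\equiv Be_i$ for $i<h$, and $Be_h\equiv0$. Hence $e_j\equiv\omega_je_1$ for all $j$, and $B^he_1\equiv0$. So $z\equiv(\omega^Tz)e_1\equiv0$.

For part 3, the diagonal blocks of $AA^T-BI$ are $I$ and $PP^T$, and its other entries have magnitude at most $2t$. Its rows therefore have $L_1$ norm at most $2th+1\le B/10$. The Neumann series gives invertibility and the bound on $BQ-I$. Since $Q$ is symmetric, its operator norm on both $L_1$ and $L_\infty$ is at most $2/B$.

We have $L=QA$, so $LL^T=Q$. The remaining bounds follow from
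$$\|Ae_1\|_\infty=t,\qquad\|Ae_1\|_1=th,\qquad\|A\mathbf 1\|_1\le2th+2h,\qquad A\varepsilon=e_{2h},$$
and $\|Az\|_1\le(th+1)\|z\|_1$. □

**Theorem 3 [Nearly Orthogonal Representation]** There is a constant $\kappa$ such that the following holds for all sufficiently large $n$ and all even $S$ with $\kappa n/\log n\le S\le2^{n/10}$. Every Boolean function $f$ of $n$ variables is a threshold function of Boolean functions $f_1,\ldots,f_S$ such that

1. $C_{ff_1}=2^{1-n}$, and $C_{ff_i}=0$ for $i\ge2$;
2. $|C_{f_if_j}|\le\dfrac1{S-3}+\dfrac\kappa{S^3}$ for all $i\ne j$.

**Proof:** Put $g=360$ and $K=g^2t^2$. We prove a statement about matrices with a general number of rows.

**Claim.** Let $S$ be even and sufficiently large, and let $N$ be even with $S^9\le N\le S^{S/(4K)}$. There are an $N\times S$ matrix $X$ with entries $\pm1$ and a positive vector $w$ such that $Xw>0$, the column sums of $X$ are $2,0,\ldots,0$, and every off-diagonal entry of $X^TX/N$ lies in
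$$\Big[-\frac1{S-3}-O(S^{-3}),\ -\frac1{S-3}+O(S^{-2})\Big].\tag{1}$$

The theorem follows by taking $N=2^n$. Indeed, if $S\ge8Kn/\log n$, then $\log S\ge\frac12\log n$, and so $2^n\le S^{S/(4K)}$.

To prove the claim, we choose $w$ and a target matrix $\Gamma$ of correlations. We then find a distribution on vertices just above the hyperplane $w^Tx=0$ whose second moments are almost exactly $\Gamma$. Finally we round this distribution to $N$ rows with the exact column sums.

**Step 1: The weights.** Let $h$ be the power of 2 with $S/(2K)<h\le S/K$, and use the notation of Lemma 3. Then $h$ and $B$ are $\Theta(S)$. For large $S$ we have $B\ge\sqrt S$, so
$$N\le B^h,\qquad g^2/S\le1/B.\tag{2}$$

Partition the $S$ coordinates into *classes*: small classes $U_1,\ldots,U_{2h}$ of size $g$, a class $T$ of size $2h+2$, and a class $R$ consisting of the remaining $\rho$ coordinates, including coordinate 1. All class sizes are even, and $\rho\ge S/2$. Let $w=\mathbf 1-d$, where
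$$d_i=\begin{cases}\varepsilon_j/h&i\in U_j,\\1/h&i\in T,\\0&i\in R.\end{cases}$$
On the small classes $d_i=O(S^{-2})$. Thus $w>0$ and $D=\sum d_i=2+O(1/S)$. Put
$$\nu=\frac1{S-1-D}=\frac1{S-3}+O(S^{-3}).$$

The *profile* of $x\in\{\pm1\}^S$ is the integer triple $(y,\tau,s)$ given by
$$y_j=\tfrac12\mathbf 1_{U_j}^Tx,\qquad\tau=\tfrac12\mathbf 1_T^Tx,\qquad s=\tfrac12\mathbf 1^Tx.$$
It determines the weighted sum:
$$\tfrac12w^Tx=s-(\tau+\varepsilon^Ty)/h.\tag{3}$$
Every integer triple with $\|y\|_\infty\le g/2$, $|\tau|\le h+1$, and $|s|\le1$ is a profile. This is because the half-sum required on $R$ has magnitude at most $gh+h+2\le\rho/2$.

For a short vector $\zeta=(\xi,s)\in\mathbb Z^{2h}\times\mathbb Z$, define
$$\phi(\zeta)=(A^T\xi-e_1,\ hs-\xi_{2h},\ s).$$
This is a profile, since $2t+1\le g/2$. By (3) and $A\varepsilon=e_{2h}$, every $x$ with this profile satisfies
$$w^Tx=\frac{2\varepsilon_1}h=\frac2{hB^h}>0.\tag{4}$$

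**Step 2: The target correlations.** Let $U$ be the union of the small classes. Define a symmetric matrix $F$ with zero diagonal by setting, for $i\ne l$,
$$F_{il}=F_{li}=\begin{cases}d_i/\rho&i\in U,\ l\in R,\\[2pt]\dfrac1{(2h+1)(h-1)}&i,l\in T,\\[8pt]-\dfrac{\sum_{k\in U}d_kw_k}{\rho(\rho-1)}&i,l\in R,\end{cases}$$
with all other entries zero. Checking a row in each of $U$, $T$, and $R$ shows that $Fw=d$. Let
$$\Gamma=(1+\nu)(I+F)-\nu J.$$
This matrix has unit diagonal, and
$$\Gamma w=(1+\nu)\mathbf 1-\nu(S-D)\mathbf 1=0.$$
The entries of $F$ within $T$ are nonnegative and $O(S^{-2})$, and all its other entries are $O(S^{-3})$. So the off-diagonal entries of $\Gamma$ lie in an interval of the form (1).

If a random $x$ had $\mathbb E\,xx^T=\Gamma$, its profile would have the moments $\mathbb E\,yy^T=\Sigma$, $\mathbb E\,sy=\gamma$, and $\mathbb E\,s^2=p$, where
$$\Sigma=\frac{g(1+\nu)}4I-\frac{\nu g^2}4J,\qquad\gamma=\frac g4\Big(\frac{1+\nu}h\,\varepsilon-\nu D\mathbf 1\Big),\qquad p=\frac14\mathbf 1^T\Gamma\mathbf 1.$$
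The formula for $\gamma$ uses $1+\nu-\nu S=-\nu D$. Since $\Gamma w=0$, we also have $p=\frac14d^T\Gamma d$. Now $\|d\|_2^2=2/h+O(S^{-2})$ and $d^TFd=O(S^{-2})$, so
$$p=\frac1{2h}-\frac1S+O(S^{-2}).\tag{5}$$

**Step 3: A distribution with these moments.** We apply Lemma 2 to
$$\mu=\begin{pmatrix}m\\0\end{pmatrix},\qquad M=\begin{pmatrix}L\Sigma L^T+mm^T&L\gamma\\(L\gamma)^T&p\end{pmatrix}.$$
The upper left block equals
$$90(1+\nu)Q-\frac{\nu g^2}4(L\mathbf 1)(L\mathbf 1)^T+mm^T.$$
By Lemma 3, in each row of the first term the diagonal entry exceeds the sum of the magnitudes of the other entries by at least $80/B$. By Lemma 3 and (2), the rows of the second and third terms have $L_1$ norms at most $1/B$ and $4/B$. For large $S$ we also have
$$\|L\gamma\|_1\le\frac g4\Big(\frac{2(1+\nu)}{hB}+\nu D\Big)\le\frac gS\le\frac1B.$$

Each of the first $2h$ rows of $M$ therefore has a margin of at least $74/B\ge\|m\|_\infty$. The last row has a nonnegative margin, because $p\ge1/B$ by (5). Finally,
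$$\operatorname{tr}M\le2h\cdot\frac{100(1+\nu)}B+\frac4B+p=\frac{200}{1024}+o(1)<\frac12.$$
So Lemma 2 applies. Let $\zeta=(\xi,s)$ be the resulting random short vector, and let $\pi$ be its distribution.

Choose $x$ uniformly among the vertices with profile $\phi(\zeta)$. Since $A^Tm=e_1$, we have $y=A^T(\xi-m)$. Hence $\mathbb E\,yy^T=\Sigma$, $\mathbb E\,sy=\gamma$, and $\mathbb E\,s^2=p$.

Put $\Lambda=\mathbb E\,xx^T-\Gamma$. We have just shown that $\alpha^T\Lambda\alpha'=0$ for all $\alpha,\alpha'$ in the span $V$ of $\mathbf 1,\mathbf 1_{U_1},\ldots,\mathbf 1_{U_{2h}}$. By (2) and (4), the entries of $\Lambda w=\mathbb E[(w^Tx)x]$ have magnitude at most $2/N$. Moreover,
$$\mathbf 1_T=h\mathbf 1-\sum_j\varepsilon_j\mathbf 1_{U_j}-hw,\qquad\mathbf 1_R=\mathbf 1-\mathbf 1_U-\mathbf 1_T.$$
Thus every class indicator has the form $\chi=\alpha+\lambda w$ with $\alpha\in V$, $|\lambda|\le h$, and $\|\alpha\|_1=O(S^2)$. For any two class indicators,
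$$\chi^T\Lambda\chi'=\lambda\,w^T\Lambda\chi'+\lambda'\alpha^T\Lambda w=O(S^3/N).$$
The diagonal of $\Lambda$ is zero, and an off-diagonal entry depends only on the classes of its two indices. Consequently,
$$\text{every entry of }\ \mathbb E\,xx^T-\Gamma\ \text{ is }O(S^3/N).\tag{6}$$

**Step 4: Exactly $N$ profiles.** We need $N$ profiles whose sum is $(0,0,1)$. Expand
$$hB^h-N=r_0B^h+\sum_{j=1}^hr_jB^{j-1},\qquad0\le r_0<h,\quad0\le r_j<B,$$
and put $r=(r_1,\ldots,r_h,0,\ldots,0)^T\in\mathbb Z^{2h}$. Then $\omega^T(Ne_1+r)=(h-r_0)B^h$. By Lemma 3,
$$\Xi=L(Ne_1+r)=Nm+Lr$$
is an integer vector. It satisfies $\Xi_{2h}=\varepsilon^TA^T\Xi=h-r_0$ and $\|\Xi-Nm\|_1\le\|r\|_1=O(S^2)$.

Form a list containing $\lfloor N\pi(\zeta)\rfloor$ copies of each nonzero short vector $\zeta$. The list has at most $N/2$ terms. There are $O(S^2)$ short vectors, so its sum is within $O(S^2)$ of $N\mu$ in $L_1$ norm. By appending $O(S^2)$ signed unit vectors we can therefore make the sum exactly $(\Xi,1)$. Pad the list to length $N$ with zeros, of which there are at least $N/2-O(S^2)$.

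Applying $\phi$ to each term gives $N$ profiles with sum
$$(A^T\Xi-Ne_1,\ h-\Xi_{2h},\ 1)=(r,r_0,1).$$
Now alter $r_0+\cdots+r_h=O(S^2)$ distinct copies of $\phi(0)=(-e_1,0,0)$. In $r_0$ of them decrease $\tau$ by one. For each $j=1,\ldots,h$, decrease $y_j$ by one in $r_j$ of them. The results are still profiles. By (3), each change increases $w^Tx$, since $\varepsilon_j>0$ for $j\le h$.

The $N$ profiles now sum to $(0,0,1)$, and each has $w^Tx>0$. Their empirical distribution is within $O(S^2/N)$ of the distribution of $\phi(\zeta)$ in total variation.

**Step 5: Filling in the rows.** Choose the $N$ rows of $X$ independently, each uniformly among the vertices with the prescribed profile. Then $Xw>0$. The expected sum of a column is $2/\rho$ in $R$ and 0 elsewhere. By (6), the expectation of $X^TX/N$ is within $O(S^3/N)$ of $\Gamma$ in every entry.

By Hoeffding's inequality [10], a sum of $N$ independent $\pm1$ variables deviates from its mean by more than $3\sqrt{N\ln S}$ with probability at most $2S^{-9/2}$. We can therefore fix an outcome in which no column sum and no entry of $X^TX$ deviates by more than this amount.

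It remains to correct the column sums. They are even, and within each class they have the required total. If column $i$ exceeds its target, then some column $l$ in the same class is below its target. The first sum is at least 2 and the second is at most 0, so some row has $+1$ in position $i$ and $-1$ in position $l$. Exchange these two entries. The profile of the row is unchanged, and both sums move 2 closer to their targets.

After $O(S\sqrt{N\ln S})$ exchanges, the column sums are $2,0,\ldots,0$. Each exchange changes each entry of $X^TX$ by at most 2. Since $N\ge S^9$, the final matrix $X^TX/N$ differs from $\Gamma$ entrywise by
$$O\big(S^3/N+S\sqrt{(\ln S)/N}\big)=O(S^{-3}).$$
This proves the claim and the theorem. □

### 4.1 The Trade-off Between the Two Correlations

Let $C^*(S,v)$ be the least value of $\hat C$ over all representations of $f$ as a threshold function of $S$ Boolean functions with $\hat v\le v$. By Section 1.2, it depends on $n$ but not on $f$.

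**Corollary 1** There is a constant $\kappa'$ such that the following holds. Let $n$ and $S$ be as in Theorem 3, let $v\ge\kappa'/S^2$, and put $\Delta=\frac1{S-3}-v$.

1. If $\Delta\le-\kappa'/S^3$, then $C^*(S,v)=2^{1-n}$.
2. If $\Delta\ge\kappa'/S^3$, then
$$\max\Big\{\frac\Delta{72},\ \Delta-\frac4{S^2}\Big\}\le C^*(S,v)\le\Delta+\frac{\kappa'}{S^3}.$$

**Proof:** Take $\kappa'\ge\max\{\kappa,600\}$. Part 1 follows from Theorem 3.

For the lower bound in part 2, Theorem 1 gives $C^*\ge1/S-v\ge\Delta-4/S^2$. This is at least $\Delta/3$ when $\Delta>6/S^2$. When $\Delta\le6/S^2$, put $\delta=\Delta S^2/6$, so that $100/S\le\delta\le1$. Since
$$\frac1{S-3}-\frac1{S-3+\delta}\le\frac\delta{(S-3)^2}\le\Delta,$$
Theorem 2 applies and gives $C^*\ge\Delta/72$.

For the upper bound, let $\kappa_1$ be the implied constant at the left end of (1). Let $q$ be the least multiple of $2^{1-n}$ that is at least $\Delta+\kappa_1/S^3$. Then $q=O(1/S)$. Apply the Claim with $N=(1-q)2^n$, and append $q2^n$ all-1 rows. Since $w>0$, we still have $Xw>0$, and now $\hat C=q+2^{1-n}$.

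An off-diagonal entry $\theta$ of the normalized Gram matrix becomes $\theta+q(1-\theta)$. By (1), this lies between $-v$ and $-v+O(S^{-2})$. For a large enough constant $\kappa'$, we obtain $\hat v\le v$ and $\hat C\le\Delta+\kappa'/S^3$. □

**Comments:**

1. The examples in part 2 of Corollary 1 have $\hat C+\hat v\le1/(S-3)+O(S^{-3})$. For all of them, the lower bound of Theorem 1 is within an additive $3+o(1)$ of the actual number of inputs.

2. The constant $\kappa$ is large and has not been optimized, so the saving over $2n$ inputs is asymptotic. We have not determined the best constant in front of $n/\log n$. Theorem 2 holds for both parities of $S$, while the matching construction uses even $S$.

3. As in [12], the input functions of Theorem 3 are arbitrary Boolean functions. The theorem limits what can be deduced from their correlations alone. It does not provide small depth-2 threshold circuits.
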